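# The Kullback–Leibler Risk of Log-$t$ Priors and Optimal Adaptive Global-Local Shrinkage

Claude

*Autonomous unpublished manuscript*

## Abstract

Schmidt and Makalic (2018) introduced the log-$t$ shrinkage prior and proved that it is Kullback–Leibler super-efficient: for one coefficient equal to zero, its cumulative risk after $n$ samples is $o(\log n)$. We extend this bound to an optimality theorem that covers every dimension $q$, sample size and coefficient vector. We first give an explicit formula for the risk of the adaptive log-$t$ prior with log-Cauchy hyperpriors. Apart from a term of order $\log\log(nq)$, the formula is always correct to within a constant factor, and it is asymptotically exact when its value per coordinate tends to zero or infinity. In those regimes no exchangeable normal scale mixture does better to first order, even if it is chosen with knowledge of the true coefficients.

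We then allow the local shrinkage parameters to be tied through a Dirichlet process centred on the log-$t$ distribution. This single prior attains the smallest risk of any exchangeable normal scale mixture in all regimes, up to a factor $1+o(1)$ and a term of order $\log\log(nq)$, uniformly over $\mathbb R^q$. Up to logarithmic terms, its excess risk is at most the square root of the oracle risk, and this exponent cannot be improved.

## 1 Introduction

The multiple means problem is the usual setting for comparing shrinkage priors. In its replicated form we observe independent vectors

$$
y_i\mid\beta\sim N(\beta,I_q),\qquad i=1,\dots,n,
$$

with $\beta\in\mathbb R^q$ unknown. A global-local hierarchy (Polson and Scott, 2010) makes the coefficients conditionally independent and normal. Absorbing the global scale into the local scales gives

$$
\beta_j\mid\lambda\sim N(0,\lambda_j^2),\qquad (\lambda_1,\dots,\lambda_q)\ \text{exchangeable on }[0,\infty)^q. \tag{1}
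$$

Let $\mathcal G$ denote the class of all priors of the form (1). It contains the ridge, Bayesian lasso, horseshoe, horseshoe+, Dirichlet–Laplace and R2-D2 priors, with any prior on the global scale. It also contains spike-and-slab priors with normal, Laplace or Cauchy slabs.

Carvalho et al. (2010) compared such priors by their Cesàro risk $R_n^\pi$ (Clarke and Barron, 1990). Let $p_\beta$ be the sampling density, $\hat p_i$ the predictive density after $i$ samples and $D$ the Kullback–Leibler divergence. Then

$$
nR_n^\pi(\beta)=\sum_{i=0}^{n-1}\mathbb E_\beta\, D(p_\beta\,\|\,\hat p_i).
$$

We call $nR_n^\pi$ the cumulative risk. When $q=1$, it grows like $\frac12\log n$ for a positive, continuous prior density. A prior is super-efficient if it improves on this at $\beta=0$.

Schmidt and Makalic (2018, Theorem 5) showed that a pole of order $|\beta|^{-1+1/\psi_1}$ gives $nR_n^\pi(0)\le(2\psi_1)^{-1}\log n+O(1)$. They deduced that their log-$t$ prior, under which $\log\lambda_j$ has a Student-$t$ distribution, is always super-efficient. This is an upper bound at one point, for one coordinate, with fixed hyperparameters. Their simulations suggest a stronger property: once its hyperparameters are learned, the prior seems to stay close to the best competitor whether the coefficients are sparse or dense, weak or strong.

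### 1.1 Our Contribution

We prove a property of this kind for the Cesàro risk, with the whole of $\mathcal G$ as the set of competitors.

Theorem 1 gives upper and lower bounds on the risk of the adaptive log-$t$ prior at every $\beta$. The bounds match when the risk per coordinate is small or large, and the lower bound applies to every member of $\mathcal G$. A consequence is exact asymptotic minimaxity, in these regimes, over all solid permutation-invariant sets simultaneously.

Theorems 2 and 3 remove the restriction on the regime. They concern a Dirichlet log-$t$ prior $\Pi_2$ whose hyperpriors depend on neither $n$ nor $q$. Write $K^*=\inf_{\pi\in\mathcal G}nR_n^\pi(\beta)$. We show that for all $n$, $q$ and $\beta$,

$$
nR_n^{\Pi_2}(\beta)\le\left(1+\frac{C}{\sqrt{\log(eq+K^*)}}\right)K^*+C\log\log(16nq). \tag{2}
$$

No sparsity, boundedness or minimum signal strength is assumed. We also show that a term of order $\log\log n$ is unavoidable. All proofs are in the Appendix.

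## 2 Three Log-$t$ Hierarchies

Fix the degrees of freedom $\alpha>0$, and let $t_\alpha(\mu,\psi)$ be the Student-$t$ distribution with location $\mu$ and scale $\psi$.

### 2.1 Adaptive Log-$t$ Priors

An adaptive log-$t$ prior takes

$$
\log\lambda_j\mid\tau,\psi\ \overset{\text{iid}}{\sim}\ t_\alpha(\log\tau,\psi),
$$

with independent priors on $\tau$ and $\psi$. We consider two choices.

- $\Pi_0$ is the hierarchy of Schmidt and Makalic. Both $\psi$ and $\tau$ are standard half-Cauchy, with $\tau$ truncated to $(0,1)$.
- $\Pi_1$ applies their log-scale idea to the hyperparameters as well. Both $\log\tau$ and $\log\psi$ are standard Cauchy.

### 2.2 The Dirichlet Log-$t$ Prior

The prior $\Pi_2$ allows groups of coefficients to share a local scale:

$$
\log\lambda_j\mid P\overset{\text{iid}}{\sim}P,\qquad P\mid\nu,\tau,\psi\sim\mathrm{DP}\big(\nu,\,t_\alpha(\log\tau,\psi)\big).
$$

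Here $\mathrm{DP}(\nu,H)$ is the Dirichlet process with concentration $\nu$ and mean $H$ (Ferguson, 1973), and $\log\nu,\log\tau,\log\psi$ are independent standard Cauchy variables. Given $\tau$ and $\psi$, each $\lambda_j$ still has exactly the log-$t$ distribution. Dirichlet processes have previously been placed on shrinkage parameters by, among others, Marin et al. (2024) and Porwal and Rodriguez (2024).

## 3 Discussion and Theoretical Results

Throughout, $C$ and $c$ are positive constants that depend at most on $\alpha$ and may change between occurrences. The symbol $Z$ denotes a standard normal vector. Put

$$
\theta=\sqrt n\,\beta,\qquad a_j=\tfrac12\log(1+\theta_j^2),\qquad \kappa_j=\frac1{1+n\lambda_j^2},\qquad L(u)=\log\log(16u).
$$

Let $g_\kappa$ be the $N(0,1/\kappa)$ density. Under $\pi\in\mathcal G$, the sufficient statistic $x=\sqrt n\,\bar y$ has density $m_\pi(x)=\mathbb E_\pi\prod_jg_{\kappa_j}(x_j)$. By the chain rule, the cumulative risk is

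$$
K^\pi(\theta):=nR_n^\pi(\beta)=D\big(N(\theta,I)\,\|\,m_\pi\big).
$$

The oracle risk is $K^*(\theta)=\inf_{\pi\in\mathcal G}K^\pi(\theta)$, where the infimum is taken separately for each $n$, $q$ and $\theta$.

### 3.1 Kullback–Leibler Super-efficiency

We begin with an elementary calculation that gives the true rate in the original one-coordinate problem.

**Proposition 1.** *Let $q=1$. Every symmetric prior $\pi$ that is unimodal at zero satisfies*

$$
0\le-\log\int e^{-n\beta^2/2}\,\pi(d\beta)-nR_n^\pi(0)\le\tfrac12 .
$$

*In particular, the log-$t$ prior with fixed $\tau$ and $\psi$ has $nR_n^\pi(0)=\alpha\log\log n+O(1)$ as $n\to\infty$.*

With fixed hyperparameters this cost is paid for each zero coefficient. We next show that with adaptation the entire zero vector costs only $O(L(nq))$.

### 3.2 The Risk at an Arbitrary Coefficient Vector

Define

$$
F(\theta)=\min_{S\subseteq\{1,\dots,q\}}\left\{|S|\log\frac{eq}{|S|}+\frac12\sum_{j\in S}\log(1+\theta_j^2)+\frac12\sum_{j\notin S}\theta_j^2\right\}, \tag{3}
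$$

where the first term is zero if $S$ is empty. The three terms are the costs of locating a set of coefficients, learning their values, and ignoring the rest. Let

$$
\ell=1+|\log(F(\theta)/q)|,
$$

with $\ell=\infty$ when $\theta=0$.

Let $\mathcal H(\theta)$ be the set of vectors obtained by permuting the coordinates of $\theta$ and multiplying each by a number in $[-1,1]$. Let $\mathcal I(\theta)$ be the supremum of the mutual information $I(U;U+Z)$ over random vectors $U\in\mathcal H(\theta)$ independent of $Z$.

**Proposition 2.** *For all $q$ and $\theta$,*

$$
K^*(\theta)\ge\mathcal I(\theta)\ge\frac{F(\theta)}{1+C\ell^{-1/2}}.
$$

The proof builds on the independent-blocks priors of sparse estimation (Johnstone, 2019, Chapter 8). To handle arbitrary $\theta$, we use unequal blocks whose sizes are determined by the signal strengths. The adaptive log-$t$ priors attain this lower bound.

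**Theorem 1.** *Let $\pi$ be $\Pi_1$ or $\Pi_2$. For all $n,q\ge1$ and $\theta\in\mathbb R^q$,*

$$
\frac{F(\theta)}{1+C\ell^{-1/2}}\le K^*(\theta)\le K^\pi(\theta)\le(1+C\ell^{-1/2})F(\theta)+CL(nq).
$$

*The same holds for $\pi=\Pi_0$ with $CL(nq)$ replaced by $\frac12\log n+C\log(eq)$.*

Thus $K^{\Pi_1}\sim K^*\sim F$ whenever $F/L(nq)\to\infty$ and $F/q$ tends to zero or infinity. For the original hierarchy $\Pi_0$, the first condition becomes $F/\log(enq)\to\infty$.

The proof also shows how the prior accommodates sparsity. For $s$ signals it uses $\psi^\alpha\asymp s/q$. The body of the $t$ distribution then acts as a spike, and its polynomial tail acts as a slab with weight of order $s/q$.

The bound on $\mathcal I$ applies to arbitrary prediction rules. Call $\Theta\subset\mathbb R^q$ *solid and symmetric* if $\theta\in\Theta$ implies $\mathcal H(\theta)\subseteq\Theta$, and put $F(\Theta)=\sup_\Theta F$.

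**Corollary 1.** *Consider any sequence of triples $(n,q,\Theta)$ with $\Theta$ bounded, solid and symmetric. Suppose that $F(\Theta)/L(nq)\to\infty$ and that $F(\Theta)/q$ tends to zero or infinity. Then the minimax cumulative risk over $\Theta$, among all sequential prediction rules, is $(1+o(1))F(\Theta)$. Both $\Pi_1$ and $\Pi_2$ attain it.*

Neither prior uses any knowledge of $\Theta$. Eligible sets include $\ell_p$ balls, weak $\ell_p$ balls and their intersections. For vectors with at most $s$ non-zero coefficients, each satisfying $|\beta_j|\le B$, formula (3) gives

$$
F(\Theta)=s\min\left\{\frac{nB^2}2,\ \log\frac{eq}s+\frac12\log(1+nB^2)\right\}.
$$

### 3.3 Oracle Inequalities

When $F\asymp q$, Theorem 1 gives optimality only to within a constant factor. To close this gap we compare marginal likelihoods directly, using two tools. The first bounds an exchangeable mixture by an independent mixture with few atoms.

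**Proposition 3.** *Let $h_j(k)=\sum_{z=1}^rc_{jz}\varphi_z(k)$ for $1\le j,k\le q$, where all $c_{jz}$ and $\varphi_z(k)$ are non-negative. There is a probability vector $w$ with at most $r+1$ non-zero entries such that*

$$
\frac1{q!}\sum_\sigma\prod_jh_j(\sigma(j))\le(q+1)^{2r}\prod_j\sum_kw_kh_j(k),
$$

*where $\sigma$ ranges over permutations of $\{1,\dots,q\}$.*

This is a variant of the bound of Anari et al. (2020, Theorem 3.1) for permanents of low non-negative rank. We give a short proof using the method of types and the geometry of mixture likelihoods (Lindsay, 1983). The second tool is a prior mass estimate of the kind used by Ghosal and van der Vaart (2001).

**Proposition 4.** *Let $G$ be a probability distribution supported on at most $k$ points of $[1/V,1]$. For all $x\in\mathbb R^q$,*

$$
\prod_j\int g_\kappa(x_j)\,G(d\kappa)\le\exp\big[Ck\{\log(eq)+L(V)\}+2L(n)\big]\,m_{\Pi_2}(x).
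$$

Let $M(x)$ be the number of distinct values among the integers $\lceil\log_2(1+x_j^2)\rceil$. It counts the orders of magnitude present in $x$. The key observation is that the kernel $g_\kappa(x_j)$ has an accurate majorant of non-negative rank $O(M(x)\log(eq))$, uniformly in $\kappa\in(0,1]$.

**Theorem 2.** *For all $n,q\ge1$, $\pi\in\mathcal G$ and $x\in\mathbb R^q$,*

$$
\log\frac{m_\pi(x)}{m_{\Pi_2}(x)}\le CM(x)\log(eq)\{\log(eq)+L(1+\|x\|_\infty)\}+2L(n).
$$

The left side is the difference between the cumulative log-losses of the two priors. The bound holds for every data set, so $\pi$ may even be selected after seeing the data. Combining it with Theorem 1 gives our main result.

**Theorem 3.** *For all $n,q\ge1$ and $\theta\in\mathbb R^q$, inequality (2) holds. Moreover, with $K^*=K^*(\theta)$,*

$$
K^{\Pi_2}(\theta)-K^*\le C\{M(\theta)+L(q)\}\log(eq)\{\log(eq)+L(1+\|\theta\|_\infty)\}+2L(n), \tag{4}
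$$

$$
K^{\Pi_2}(\theta)-K^*\le C\{\sqrt{K^*}+L(q)\}\log^2(eq+K^*)+2L(n). \tag{5}
$$

If $n$ and $\|\beta\|_\infty$ are at most polynomial in $q$, then (4) bounds the total excess risk over all $q$ coordinates by $O(\log^3q)$. The next result limits any further improvement.

**Proposition 5.**

1. *For all $n,q$ and $\pi\in\mathcal G$, there is a $\theta$ with $K^*(\theta)\le Cq^2$ and $K^\pi(\theta)-K^*(\theta)\ge q$.*
2. *Let $q=1$ and let $\pi\in\mathcal G$ not depend on $n$. For infinitely many $n$ there is a $\theta$ with $K^\pi(\theta)\ge\log\log n-C$ and $K^*(\theta)\le\log\log\log n+C$.*

Since $M(\theta)\le q$, the first statement shows that the powers of $M(\theta)$ in (4) and of $K^*$ in (5) are optimal. The second shows that (2) needs a term of order $\log\log n$, even if a point mass at zero is allowed.

The likelihood comparison also extends to regression with an arbitrary design.

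**Corollary 2.** *Let $y\mid\beta\sim N(X\beta,I)$, where $X$ has $q$ columns, and let $n$ be a positive integer with $X^{\mathsf T}X\preceq nI$. If $\pi\in\mathcal G$ has $\max_j\lambda_j\le B$ almost surely, then for every $y$ the marginal likelihoods satisfy*

$$
\log\frac{p_\pi(y)}{p_{\Pi_2}(y)}\le C\log^3\{eq(1+nB^2)\}+2L(n).
$$

### 3.4 Comparison with Existing Risk Bounds

For one zero coefficient, the cumulative risk bounds for the horseshoe and horseshoe+ are $\frac12\log n-\log\log n+O(1)$ and $\frac12\log n-2\log\log n+O(1)$ (Carvalho et al., 2010; Bhadra et al., 2017). Womack and Yang (2019, Theorem 3) obtained $\varepsilon\log n+O(1)$, for every $\varepsilon>0$, with log-Cauchy local scales. These bounds are the closest predecessors of Theorem 1. Hamura et al. (2020) studied related log-adjusted priors through the posterior error at large observations.

In high dimensions, Mukherjee and Johnstone (2015) found the minimax risk for predicting one future vector under sparsity. Zhai and Ročková (2026) showed that the horseshoe attains it when the sparsity is known, and gave an adaptive bound under a minimum signal condition. Those results concern a single prediction step and a worst case over a sparse class, whereas ours concern cumulative risk at each individual vector. Mourtada (2023) characterised the minimax cumulative risk over arbitrary sets up to constant factors. For the sets it covers, Corollary 1 supplies the exact constant and one prior that attains it.

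Ignatiadis and Kankanala (2026) and Cannella et al. (2026) obtained squared-error regret bounds by placing nonparametric priors on the distribution of the means. Han and Niles-Weed (2024) bounded divergences between permutation mixtures and their independent counterparts. Theorem 2 instead compares likelihoods pointwise against all exchangeable scale mixtures. Its cost depends on orders of magnitude rather than on the range of the signals, which allows (2) to hold on all of $\mathbb R^q$.

## 4 Future Work

Three questions remain open.

- The logarithmic factors in (4) and (5) are not matched by Proposition 5.
- We have not determined the exact risk of $\Pi_0$ or $\Pi_1$ when $F\asymp q$.
- Our results concern Cesàro risk with known noise variance. An analogue of (2) for squared error at a fixed sample size would require further ideas.

## Appendix: Proofs

We repeatedly use two inequalities. The first is

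$$
g_{\kappa'}(x)\ge(\kappa'/\kappa)^{1/2}g_\kappa(x)\qquad(\kappa'\le\kappa). \tag{6}
$$

The second holds for a bounded scalar $U$ with differential entropy $\mathsf H(U)$:

$$
I(U;U+Z)=\mathsf H(U+Z)-\mathsf H(Z)\ge\mathsf H(U)-\tfrac12\log(2\pi e). \tag{7}
$$

*Proof of Proposition 1.* Let $J=\int e^{-n\beta^2/2}\pi(d\beta)$. Symmetry gives

$$
m_\pi(x)/g_1(x)=\int e^{-n\beta^2/2}\cosh(\sqrt n\beta x)\,\pi(d\beta)\ge J.
$$

Unimodality gives $m_\pi(x)\le m_\pi(0)=Jg_1(0)$. Substituting these into $\mathbb E\log\{g_1(Z)/m_\pi(Z)\}$ proves the first claim. For a scale mixture, $J=\mathbb E(1+n\lambda^2)^{-1/2}$, so

$$
2^{-1/2}\,\mathbb P(\lambda\le n^{-1/2})\le J\le\mathbb P(\lambda\le n^{-1/4})+n^{-1/4}.
$$

For the log-$t$ prior both sides have order $(\log n)^{-\alpha}$. $\square$

*Proof of Proposition 2.* For $\pi\in\mathcal G$, the function $-\log m_\pi$ is permutation invariant, even in each coordinate, and increasing in each $|x_j|$. Also, $|\theta_j+Z_j|$ is stochastically increasing in $|\theta_j|$. Therefore

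$$
K^\pi(u)\le K^\pi(\theta)\qquad\text{for all }u\in\mathcal H(\theta). \tag{8}
$$

For bounded random $U$, we have $\mathbb EK^\pi(U)=I(U;U+Z)+D(\mathrm{law}(U+Z)\,\|\,m_\pi)$. Hence $K^*\ge\mathcal I$. We bound $\mathcal I$ in three steps, assuming $\theta\ne0$.

*Step 1: one block.* Let $b\ge2$, $u=\log b$ and $t>0$. We construct $U\in\mathbb R^b$ with one non-zero entry, of size at most $t$, such that $X=U+Z$ satisfies

$$
I(U;X)\ge(1-Cu^{-1/2})\min\{t^2/2,\ u+\tfrac12\log(1+t^2)\}. \tag{9}
$$

By enlarging $C$ we may assume that $u$ is large. Let $J$ be uniform on $\{1,\dots,b\}$, and let $e_J$ be the corresponding unit vector.

If $t^2\le2u$, take $U=te_J$. Condition on $J=1$ and apply Jensen's inequality to $X_2,\dots,X_b$ to obtain

$$
\frac{t^2}2-I(U;X)=\mathbb E\log\left(\frac1b\sum_ke^{tX_k-t^2/2}\right)\le\mathbb E\log\left(1+\frac{e^{tZ_1+t^2/2}-1}b\right).
$$

For $t^2\le u/2$, the right side is at most $(e^{t^2}-1)/b\le t^2/\sqrt b$. For $u/2<t^2\le2u$, it is at most $\mathbb E\log(1+e^{tZ_1})\le1+t$. Both bounds give (9).

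If $2u<t^2\le16u$, use amplitude $\sqrt{2u}$ instead. The information is at least $u-C\sqrt u$, and the minimum in (9) is at most $u+\frac12\log(1+16u)$.

If $t^2>16u$, take $U=Ve_J$, with $V$ independent and uniform on $[t/2,t]$. Bound the conditional entropy of $J$ given $X$ by the log-loss of probabilities proportional to $e^{tX_k/4}$. This gives the upper bound

$$
\mathbb E\log\Big(1+\sum_{k\ne J}e^{t(X_k-X_J)/4}\Big)\le\log(1+be^{-t^2/16})\le\log2.
$$

By (7), $I(U;X)=I(J;X)+I(V;X\mid J)\ge u+\log t-C$. This completes the proof of (9).

*Step 2: small $F/q$.* Suppose that $h=\log(q/F)$ exceeds a sufficiently large absolute constant. Put $\eta=h^{-1/2}$ and $A=\{j:\theta_j^2>\eta\}$. Each member of $A$ contributes at least $\eta/2$ to (3), whether or not it belongs to $S$. Hence $|A|\le2F/\eta$, and

$$
|A|(e^{h/2}+1)<\eta q/2. \tag{10}
$$

Write $v_j=\min(T,\theta_j^2/2)$ and choose $T$ to solve

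$$
\sum_{j\in A}(e^{v_j}-1)=\eta q/2. \tag{11}
$$

If the left side is always smaller, take $T=\infty$. In either case (10) implies $T\ge h/2$. For $j\in A$ set $b_j=\lceil e^{h/2}+e^{v_j}-1\rceil$. Then $\sum_Ab_j\le\eta q$ and $\log b_j\ge\max(h/2,v_j)$.

Assign disjoint blocks of $b_j$ positions to the indices $j\in A$. Use Step 1 independently in each block, with $t=|\theta_j|$. Block $j$ carries information at least $(1-C\eta)\min(\theta_j^2/2,T+a_j)$.

There are at least $q/2$ indices outside $A$. Discard the $\sum_Ab_j$ of them with the smallest $|\theta_j|$, which loses at most a fraction $2\eta$ of their sum of squares. Give each remaining index one unused position, holding $\pm\theta_j$ with an independent uniform sign. By Jensen's inequality, this position carries information

$$
\frac{\theta_j^2}2-\mathbb E\log\big\{e^{-\theta_j^2/2}\cosh(\theta_j^2+\theta_jZ_j)\big\}\ge\frac{\theta_j^2}2-\log\cosh\theta_j^2\ge(1-\eta)\frac{\theta_j^2}2 .
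$$

Fill the other positions with zeros. The resulting vector lies in $\mathcal H(\theta)$, so

$$
\mathcal I\ge(1-C\eta)\Sigma,\qquad\Sigma=\sum_{j=1}^q\min(\theta_j^2/2,\ T+a_j).
$$

If $T=\infty$, then $F\le\Sigma$. Otherwise, the inequality $s\log(eq/s)\le sT+qe^{-T}$ gives $F\le\Sigma+qe^{-T}$. By convexity, $e^{v_j}-1\le v_je^T/T$, so (11) gives $qe^{-T}\le2\Sigma/(\eta T)\le4\eta\Sigma$. Thus $\mathcal I\ge(1-C\eta)F$.

It follows that, for some absolute constant $\rho\in(0,1)$, both the proposition and the bound $\mathcal I\ge F/2$ hold whenever $F\le\rho q$.

*Step 3: the remaining values.* Take independent $U_j$ uniform on $[-|\theta_j|,|\theta_j|]$. By (7) and non-negativity of information, coordinate $j$ carries at least $a_j-2$. Since $F\le q+\sum_ja_j$, we obtain $\mathcal I\ge F-3q$. For $F\ge6q$ this yields $F/\mathcal I\le1+6q/F\le1+6/\ell$.

If $\rho q<F<6q$, continuity gives $t\in(0,1)$ with $F(t\theta)=\rho q$. Then $\mathcal I(\theta)\ge\mathcal I(t\theta)\ge\rho q/2\ge\rho F/12$. This suffices because $\ell$ is bounded in this range. $\square$

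*Proof of Proposition 3.* Discard any $\varphi_z$ that is identically zero. For a sequence $(z_1,\dots,z_q)$ with counts $N=(N_1,\dots,N_r)$, the quantity

$$
B(N)=\frac1{q!}\sum_\sigma\prod_j\varphi_{z_j}(\sigma(j))
$$

depends only on $N$. The left side of the proposition is $\sum_{z_1,\dots,z_q}B(N)\prod_jc_{jz_j}$. For $t_z\ge0$, expanding the product gives

$$
\sum_N\binom qNB(N)\prod_zt_z^{N_z}=\prod_k\sum_zt_z\varphi_z(k). \tag{12}
$$

Let $\mathcal P\subset\mathbb R^r$ be the convex hull of the vectors $\varphi(k)$. Fix $N$, and let $p$ maximise $\prod_zp_z^{N_z}$ over $\mathcal P$. Then $p_z>0$ whenever $N_z>0$. Differentiating towards $\varphi(k)$ gives $\sum_{z:N_z>0}N_z\varphi_z(k)/p_z\le q$.

Take $t_z=N_z/(qp_z)$, with $t_z=0$ if $N_z=0$. The right side of (12) is then at most one. The standard type bound $\binom qN\prod_z(N_z/q)^{N_z}\ge(q+1)^{-r}$ (Cover and Thomas, 2006, Section 11.1) therefore implies

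$$
B(N)\le(q+1)^r\prod_zp_z^{N_z}.
$$

Consequently the sequences with counts $N$ contribute at most $(q+1)^r\max_{p\in\mathcal P}\prod_j\sum_zc_{jz}p_z$. There are at most $(q+1)^r$ count vectors. By Carathéodory's theorem, the last maximum is attained at a convex combination of at most $r+1$ of the $\varphi(k)$. $\square$

*Proof of Proposition 4.* Write $\kappa=(1+e^{2\zeta})^{-1}$, so that $\zeta=\log(\sqrt n\lambda)$, and put $R=\log(eqV)$. Every atom of $G$ has $\zeta\le R$. Raise any atom with $\zeta<-R$ to $-R$. Then assign each atom to the cell $[i/q,(i+1)/q)$ with $i=\lceil q\zeta\rceil$.

By (6), every point of the assigned cell has a kernel at least $e^{-3/q}$ times that of the original atom. Let $J_1,\dots,J_{k'}$ be the distinct cells, where $k'\le k$, and let $w_i$ be their total weights. Then

$$
\prod_j\int g_\kappa(x_j)\,G(d\kappa)\le e^3\prod_j\sum_iw_i\inf_{\zeta\in J_i}g_\kappa(x_j). \tag{13}
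$$

The event that $\log(\sqrt n\tau)$, $\log\psi$ and $-\log\nu$ all lie in $[0,1]$ has probability at least $ce^{-2L(n)}$. On this event, the Dirichlet parameter $\gamma_i$ of each cell satisfies $1\ge\gamma_i\ge\gamma:=cq^{-1}R^{-\alpha-1}$.

Given such hyperparameters, a specified allocation of $\zeta_1,\dots,\zeta_q$ to the cells, with counts $N_i$, has probability

$$
\frac{\prod_i\gamma_i(\gamma_i+1)\cdots(\gamma_i+N_i-1)}{\nu(\nu+1)\cdots(\nu+q-1)}\ge\Big(\frac\gamma q\Big)^k\frac{\prod_iN_i!}{q!}\ge\Big(\frac\gamma q\Big)^k\prod_iw_i^{N_i}.
$$

The last step holds because a multinomial probability is at most one. Summing over allocations shows that $m_{\Pi_2}(x)$ is at least $ce^{-2L(n)}(\gamma/q)^k$ times the product on the right of (13). Finally, $\log(q/\gamma)\le C\{\log(eq)+L(V)\}$. $\square$

*Proof of Proposition 5.* Direct calculation gives

$$
D\big(N(\theta_j,1)\,\|\,N(0,1+\theta_j^2)\big)=a_j. \tag{14}
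$$

Taking $\lambda$ to be a uniform permutation of $(|\beta_j|)$ therefore shows that $K^*\le\log q!+\sum_ja_j$.

For the first statement, let $\theta_j=2^{k_j}$, with the $k_j$ independent and uniform on $\{1,\dots,32q\}$. All such vectors have $K^*\le Cq^2$. Given $\theta$, draw $U_j$ independently and uniformly from $(\theta_j/2,\theta_j]$. The possible intervals are disjoint, so $\mathsf H(U_j)=\log(16q)+\mathbb E\log\theta_j$. By (8), $\mathbb EK^\pi(\theta)\ge\mathbb EK^\pi(U)\ge I(U;U+Z)$. Using (7) and $a_j\le\log\theta_j+\frac12\log2$, we obtain

$$
\mathbb E\{K^\pi(\theta)-K^*(\theta)\}\ge\frac q2\log\frac{64}{\pi e}>q.
$$

For the second statement, let $E_i=\{1/i\le2^i\lambda\le i\}$ for $i\ge2$. A given $\lambda$ belongs to finitely many $E_i$. If $i_0$ is the largest such index, all the others are within $2\log_2i_0$ of it. Hence $\sum_i1_{E_i}/\log i\le C$, and so $\sum_i\mathbb P(E_i)/\log i<\infty$. It follows that $\mathbb P(E_i)\le1/i$ infinitely often.

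For these $i$, take $n=4^i$ and $\theta=\log i$. Splitting the values of $\lambda$ into those below, inside and above $E_i$ gives $\sqrt{2\pi}\,m_\pi(x)\le e^{-x^2/4}+2/i$. For large $i$, we have $\mathbb Ee^{-(\theta+Z)^2/4}\le e^{-\theta^2/6}\le1/i$. Jensen's inequality now gives $K^\pi\ge\log(i/3)-\frac12$, whereas $K^*\le\frac12\log(1+\log^2i)$. $\square$

*Proof of Theorem 1.* The lower bound is Proposition 2. For the upper bound, let $S$ attain (3), and put $s=|S|$ and $T=\log(eq/\max(s,1))$. Consider hyperparameters in the set

$$
\mathcal E=\big\{-T-2\le\log(\sqrt n\tau)\le-T-1,\quad c_0e^{-T/\alpha-1}\le\psi\le c_0e^{-T/\alpha}\big\}.
$$

Since $\mathbb P(t_\alpha>1/\psi)\le C\psi^\alpha$, we can choose $c_0=c_0(\alpha)\le1$ so that $\zeta=\log(\sqrt n\lambda)$ satisfies $\mathbb P(\zeta>-T\mid\tau,\psi)\le e^{-T}$ on $\mathcal E$. Let $m$ be the corresponding one-coordinate marginal density. By (6),

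$$
m\ge(1-e^{-T})(1+e^{-2T})^{-1/2}g_1\ge\exp(-3e^{-T})\,g_1.
$$

Each $j\notin S$ therefore has risk at most $\theta_j^2/2+3e^{-T}$.

For $j\in S$, the density of $\zeta$ on $[a_j,a_j+1]$ is at least $c\psi^\alpha(a_j+T+3)^{-\alpha-1}$. On this interval, (6) gives $g_\kappa\ge\frac13g_{1/(1+\theta_j^2)}$. By (14), the risk of this coordinate is at most

$$
a_j+T+(\alpha+1)\log(a_j+T+3)+C.
$$

We now sum over the coordinates, using $\sum_S(a_j+T)\le F$ and concavity of the logarithm. The risk of the independent log-$t$ prior, for any $(\tau,\psi)\in\mathcal E$, is at most

$$
F+Cs\log(3+F/s)+C, \tag{15}
$$

where the middle term is absent if $s=0$.

Suppose that $s\ge1$, so that $F\ge sT\ge s$. If $F\le q$, then $F/s\ge T\ge\ell$. If $F>q$, then $F/s\ge F/q\ge\ell$. In both cases,

$$
s\log(3+F/s)\le CF(F/s)^{-1/2}\le CF\ell^{-1/2}.
$$

By restricting the mixture to $\mathcal E$ and applying Jensen's inequality, integrating over the hyperparameters adds at most $-\log\mathbb P(\mathcal E)$ to (15). Under $\Pi_1$ this is at most $CL(nq)$, because $T\le\log(eq)$. Under $\Pi_0$ both hyperprior densities are bounded below on $(0,1)$, so it is at most $\frac12\log n+CT$.

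Under $\Pi_2$, the event $\nu\ge q^2$ has probability at least $c/\log(eq)$. In the Pólya urn representation, all $q$ values are then fresh independent draws from the base distribution with probability $\prod_{i=0}^{q-1}\nu/(\nu+i)\ge\frac12$. Hence $m_{\Pi_2}\ge c\,m_{\Pi_1}/\log(eq)$, which adds at most $CL(q)$ to the risk. $\square$

*Proof of Theorem 2.* We omit the common factor $(2\pi)^{-1/2}$ from the kernels. Put

$$
W_j=2^{\lceil\log_2(1+x_j^2)\rceil},\qquad u_j=1-\frac{1+x_j^2}{W_j}\in[0,\tfrac12).
$$

Expanding $e^{\kappa W_ju_j/2}$ gives a series with non-negative terms:

$$
g_\kappa(x_j)=W_j^{-1/2}\sum_{i\ge0}u_j^i\,\varphi_{W_j,i}(\kappa),\qquad
\varphi_{W,i}(\kappa)=e^{\kappa/2}\sqrt{\kappa W}\,e^{-\kappa W/2}\frac{(\kappa W/2)^i}{i!}.
$$

For $i\ge d$ we have $u_j^i\le(3/4)^d(2/3)^i$. With $v=\kappa W_j/2$, the terms $i\ge d$ of the sum therefore total at most

$$
(3/4)^de^{1/2}\sqrt{2v}\,e^{-v/3}\le\sqrt3\,(3/4)^d.
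$$

Choose $d\le C\log(eq)$ so that this is at most $q^{-2}$, and define

$$
h_j(\kappa)=W_j^{-1/2}\Big(q^{-2}+\sum_{i<d}u_j^i\varphi_{W_j,i}(\kappa)\Big).
$$

Since $g_{1/W_j}(x_j)\ge(eW_j)^{-1/2}$, we obtain

$$
g_\kappa(x_j)\le h_j(\kappa)\le g_\kappa(x_j)+2q^{-2}g_{1/W_j}(x_j). \tag{16}
$$

The $h_j$ are non-negative combinations of $r=M(x)d+1$ functions of $\kappa$, one of which is constant.

By exchangeability, $m_\pi(x)$ is an average over $(\kappa_1,\dots,\kappa_q)$ of

$$
Q=\frac1{q!}\sum_\sigma\prod_jg_{\kappa_{\sigma(j)}}(x_j).
$$

It suffices to bound each such $Q$. Proposition 3 and (16) give $Q\le(q+1)^{2r}\prod_j\int h_j\,dG$, for a distribution $G$ on at most $r+1$ of the $\kappa_k$. Add mass $2q^{-2}$ at each distinct point $1/W_j$, and normalise to obtain $G'$. The added mass is at most $2/q$, so (16) yields

$$
Q\le e^2(q+1)^{2r}\prod_j\int g_\kappa(x_j)\,G'(d\kappa). \tag{17}
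$$

Let $V=\max_jW_j\le2(1+\|x\|_\infty^2)$. Each $g_\kappa(x_j)$ is increasing in $\kappa$ on $(0,1/V]$, so atoms below $1/V$ may be moved to $1/V$. Proposition 4 with $k=r+1+M(x)$ completes the proof. $\square$

*Proof of Theorem 3.* Let $x=\theta+Z$ and $Y=\|Z\|_\infty$. If $|\theta_j|\ge2Y$, then $(1+x_j^2)/(1+\theta_j^2)\in[1/4,4]$. Otherwise $|x_j|\le3Y$. Hence

$$
M(x)\le5M(\theta)+C\log(2+Y).
$$

Also, $L(1+\|x\|_\infty)\le L(1+\|\theta\|_\infty)+\log(1+Y)$. The bound $\mathbb P(Y>\sqrt{2\log(2q)}+u)\le e^{-u^2/2}$ implies $\mathbb E\log^2(2+Y)\le CL(q)^2$. Taking expectations in Theorem 2, and then the infimum over $\pi$, proves (4).

Since $a_j\le\theta_j^2/2$, Proposition 2 gives $\sum_ja_j\le F\le CK^*$. The $i$th smallest of the integers counted by $M(\theta)$ is at least $i-1$. A coordinate attaining it has $a_j\ge\frac12(i-2)\log2$. Consequently

$$
M(\theta)\le C(1+\sqrt{K^*}),\qquad L(1+\|\theta\|_\infty)\le C\log(e+K^*),
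$$

and (5) follows from (4).

It remains to prove (2). If $K^*\le\sqrt q$, then $F\le C\sqrt q$, and so $\ell\ge c\log(eq+K^*)$. Theorem 1 gives $K^{\Pi_2}\le(1+C\ell^{-1/2})^2K^*+CL(nq)$, which implies (2).

If $K^*>\sqrt q$, then $eq+K^*\le4(K^*)^2$. The first term on the right of (5) is then at most

$$
C\sqrt{K^*}\log^2(2K^*)\le CK^*/\sqrt{\log(eq+K^*)},
$$

which again gives (2). $\square$

*Proof of Corollary 1.* A sequential prediction rule defines a joint density for the data. Its cumulative risk, averaged over any prior, is therefore at least the mutual information between parameter and data. By sufficiency, the minimax risk is at least $\sup_\Theta\mathcal I$. Applying Proposition 2 at a near-maximiser of $F$ gives the lower bound.

For the upper bound we use Theorem 1. If $F(\Theta)/q\to0$, then $\ell\to\infty$ uniformly on $\Theta$. If $F(\Theta)/q\to\infty$, then $\ell\to\infty$ uniformly over the points with $F(\theta)>\sqrt{qF(\Theta)}$. At all other points the risk is $o(F(\Theta))$. $\square$

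*Proof of Corollary 2.* Put $A=1+nB^2$, so that $\kappa_j\ge1/A$ under $\pi$. If $x_j^2>8A\log(eq)$, then for all $\kappa\ge1/A$,

$$
g_\kappa(x_j)\le g_{1/A}(x_j)\le2q^{-2}g_{1/(2A)}(x_j).
$$

For these coordinates, modify the proof of Theorem 2 by taking $W_j=2A$ and letting $h_j$ be the constant on the right. Then (16) holds for $\kappa\ge1/A$.

Now all $W_j$ are at most $V=18A\log(eq)$, and they take at most $2+\log_2V$ values. Thus (17) holds with $r\le C\log V\log(eq)$ and with all atoms of $G'$ in $[1/V,1]$. Proposition 4 gives the claimed bound for $\log\{m_\pi(x)/m_{\Pi_2}(x)\}$, uniformly in $x$.

Finally, $y$ can be generated from $x\sim N(\sqrt n\beta,I)$ as $Xx/\sqrt n+\varepsilon$, with independent $\varepsilon\sim N(0,I-XX^{\mathsf T}/n)$. This randomisation does not depend on $\beta$, so it preserves the domination of one marginal law by a multiple of the other. Both marginal densities of $y$ are continuous, so the inequality holds at every $y$. $\square$
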